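# Minimax Regret and Polynomial-Time Algorithm for High-Dimensional Linear Bandit with a Margin and Smooth Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the high-dimensional contextual linear bandit with $K$ arms, sparsity $s_0$ and margin parameter $\alpha$, when an adaptive adversary generates the features. Each arm must be random on its own, for instance with density at most $\zeta$ relative to the uniform law on the cube. The arms may be arbitrarily dependent, and no diversity is required of the optimal arm. First, we show that for $\alpha\in[0,1]$ and $T\ge s_0^2\log d$ the minimax regret is, up to logarithmic factors,
$$\Big(s_0+\min\big\{\zeta^2K^2,\ T^{\frac{\alpha}{2+\alpha}}\big\}\Big)^{\frac{1+\alpha}{2}}\,T^{\frac{1-\alpha}{2}}.$$
The cost of the arms and of the adversary is therefore added to the cost of estimation, and it saturates. Second, we attain this rate in polynomial time without knowing $s_0$ or $\alpha$. The algorithm replaces the usual confidence ball by a subspace of polylogarithmic dimension that passes close to the parameter. The same decomposition gives the minimax regret for every star-shaped parameter class in an $\ell_1$-ball.

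## 1. Introduction

A recommendation system or a treatment policy repeatedly chooses among candidates, each described by a long list of features, and sees only the outcome of its own choice. The contextual linear bandit (Auer, 2002; Chu et al., 2011) is the standard model for this task. With $d$ features and $T$ rounds its worst-case regret is polynomial in $d$, even if only $s_0\ll d$ features matter (Abbasi-Yadkori et al., 2012).

Our concern is the regime where $d$ may be far larger than $T$. Li, Yang and Narisetty (2021), henceforth LYN, argued that random features make this regime tractable, because randomness prevents the pulled arms from collapsing onto a few directions. Under a margin condition with parameter $\alpha$, they identified the rate $(\log d)^{(1+\alpha)/2}T^{(1-\alpha)/2}$. However, the eigenvalue bound that they derive from randomness decays polynomially in the number of arms $K$. To keep $K$ out of the leading term, they also assume that the optimal arm has a well-conditioned covariance matrix. That assumption involves the unknown parameter, and some form of it underlies later work as well (Lee et al., 2025). This leaves open what the randomness of the features achieves by itself, and whether an efficient algorithm can achieve it.

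This paper answers both questions. On the statistical side, the minimax regret is a sum of two terms. The first is determined by the rate of ordinary regression over the parameter class. The second is
$$\min\big\{(\zeta K)^{1+\alpha}T^{\frac{1-\alpha}{2}},\ T^{\frac1{2+\alpha}}\big\},$$
where $\zeta$ measures how strongly the adversary may concentrate a single arm. This term does not depend on the class. In the most studied case, $\alpha=1$, the minimax regret is $s_0+\min\{\zeta^2K^2,T^{1/3}\}$ up to logarithms. On the algorithmic side, one polynomial-time policy attains the rate for all $s_0$ and all $\alpha\in[0,1]$, with no forced-sampling schedule.

The proofs start from the observation that the pulled arms can collapse, but only in $O(\log(\zeta K))$ directions. These directions are unknown and may change over time. They cannot be read off the sample covariance matrix, whose rank is less than $d$. We locate the relevant ones by a semidefinite program. We then estimate the parameter along them by attaching signs to the observations online, which is what separates the cost of $K$ from the cost of $s_0$.

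Section 2 gives the model and the lower bound. Section 3 gives the algorithm, its regret, a comparison with earlier work and an outline of the proofs. Complete proofs are in the appendices. The paper is theoretical and reports no experiments.

## 2. Problem Formulation

Let $K\ge2$ and $d,T\ge3$, and let $\mathcal F_{t-1}$ contain everything that happens before round $t$. In round $t$ the learner sees $X_{1,t},\dots,X_{K,t}\in\mathbb R^d$, whose joint law may depend on $\mathcal F_{t-1}$. It pulls an arm $\hat a_t$ with feature $x_t=X_{\hat a_t,t}$ and observes
$$Y_t=\langle x_t,\beta_*\rangle+e_t.$$
The noise $e_t$ is centered and 1-sub-Gaussian given the past, the current features and $\hat a_t$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_a\langle X_{a,t},\beta_*\rangle-\langle x_t,\beta_*\rangle .$$
Let $\mathrm{gap}_t$ be the difference between the two largest mean rewards in round $t$.

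We write $P_E$ for the orthogonal projection onto a subspace $E$, and $\|v\|_A^2=v^TAv$. Distances are Euclidean. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms.

### 2.1 Assumptions

All probabilities in the assumptions are conditional on $\mathcal F_{t-1}$. The bounds are required for every round, history and arm.

**Assumption 1 (On the reward).**

(a) $\|\beta_*\|_1\le1$.

(b) *Margin.* For some $\alpha\in[0,\infty)$ and $\Delta_*\in(0,1]$, $P(\mathrm{gap}_t\le h)\le(h/\Delta_*)^\alpha$ for all $h>0$.

**Assumption 2 (On the features).** There are $\kappa\in(0,1]$ and $\zeta\ge2$ such that:

(a) *Tails.* $\|X_{a,t}\|_\infty\le1$, and $P(|\langle X_{a,t},v\rangle|>u)\le\zeta e^{-u^2/2}$ for all unit vectors $v$ and $u>0$.

(b) *Subspace anti-concentration.* For every subspace $E$,
$$P\big(\|P_EX_{a,t}\|_2^2\le\kappa\dim E\big)\le\zeta e^{-\kappa\dim E}.$$

The next assumption is used only where stated.

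**Assumption 3 (Anti-concentration in one direction).** $P(|\langle X_{a,t},v\rangle|\le h)\le\zeta h$ for all unit vectors $v$ and $h>0$.

Other constant bounds on the noise, features and parameter reduce to these by rescaling. The case $\alpha=0$ imposes no margin. We treat $\kappa,\alpha,\Delta_*$ as constants, while $\zeta$ and $K$ may be very large. Put
$$\iota=\log(\zeta KT).$$
Throughout, **$x\lesssim y$ means $x\le C\iota^Cy$**, where $C$ depends only on $\kappa,\alpha,\Delta_*$. Powers of $\log d$ are always shown.

Assumptions 2 and 3 concern one arm at a time. Here are three sources of examples.

1. *Continuous features.* If independent coordinates have densities bounded by $A$, then every $k$-dimensional projection has density at most $(\sqrt2A)^k$ (Livshyts et al., 2016). A $k$-dimensional ball of radius $\sqrt{\kappa k}$ has volume at most $(2\pi e\kappa)^{k/2}$. So, after rescaling, bounded centered product laws of this kind satisfy both assumptions with constant $\kappa$ and $\zeta$. This remains true after an adversarial shift of bounded Euclidean norm.

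2. *Discrete features.* Independent random signs satisfy Assumption 2, by the Hanson–Wright inequality, but not Assumption 3. The arms may all be coordinatewise products of one user vector with $K$ fixed sign patterns.

3. *Smooth adversaries.* A change of measure with density at most $\zeta'$ only multiplies $\zeta$ by $\zeta'$.

Combining the first and third examples with Hoeffding's inequality gives a fact that we use later:

$(\star)$ Every law with density at most $\zeta/2$ relative to the uniform law on $[-1,1]^d$ satisfies Assumptions 2 and 3 with $\kappa=1/100$.

**Remark 1.** LYN state their anti-concentration condition as $P(\langle X,v\rangle^2\le h)\le\zeta h$ for unit $v$. Averaging over $v$ on a circle gives a probability of order at least $\sqrt h$, so no bounded law satisfies this when $d\ge2$. Assumption 3 is the version that follows from the bounded densities they discuss.

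### 2.2 Regret Lower Bound

For a set $\Theta$, let $\delta_T(\Theta)$ be the supremum of all $\delta>0$ with the following property: some ball of radius $2\delta$ centered in $\Theta$ contains $M$ points of $\Theta$ at mutual distance at least $\delta$, where $\log M\ge2T\delta^2+2$. Set $\delta_T(\Theta)=0$ if there is no such $\delta$. This is the usual local-entropy rate for regression over $\Theta$ (Yang and Barron, 1999).

**Theorem 1.** *Let $\alpha\in[0,1]$, $\zeta\ge128$, $\kappa\le1/100$ and $\Delta_*\le1/8$. Let $\Theta\subset\mathbb R^{d-2}$ contain $0$ and lie in the $\ell_1$-ball of radius $1/100$. Let $\mathcal P_\alpha(\Theta)$ be the class of environments that satisfy Assumptions 1–3 and have $\beta_*\in\{1/2\}\times[0,1/4]\times\Theta$. Then, for an absolute constant $c>0$,*
$$\inf_{\rm policies}\ \sup_{\mathcal P_\alpha(\Theta)}R_T\ \ge\ c\Big(T\delta_T(\Theta)^{1+\alpha}+\min\big\{(\zeta K)^{1+\alpha}T^{\frac{1-\alpha}2},\,T^{\frac1{2+\alpha}}\big\}\Big).\tag{1}$$
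*Without Assumption 3, the minimum can be replaced by $T^{1/(2+\alpha)}$. In both cases the hard environments have i.i.d. rounds and Gaussian noise.*

*In particular, let $d$ exceed an absolute constant, $3\le s_0\le\sqrt d$ and $T\ge s_0^2\log d$. Over $s_0$-sparse $\beta_*$, the bound holds with first term $(s_0\log d)^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}$.*

The first term extends the lower bound of LYN from constant sparsity to general classes. The second term has no counterpart there. For $0<\alpha<1$ it shows that $K$ enters the leading term polynomially once their condition on the optimal arm is removed. This happens even with constant $\zeta$, when each arm on its own has a well-conditioned covariance matrix.

## 3. Confidence Subspace Algorithm for High-dimensional Linear Bandit

### 3.1 Estimation up to a Subspace

Along a collapsed direction the data say little about $\beta_*$, so in general no small ball is a valid confidence set. We instead look for a low-dimensional subspace $F$ that passes close to $\beta_*$. This also removes the need for tuning: given several candidate subspaces, their sum is as close to $\beta_*$ as the best of them.

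Take $n$ consecutive rounds with design $X\in\mathbb R^{n\times d}$ and responses $Y$. Put
$$A=\frac{X^TX}{n},\qquad g(\beta)=\frac{X^T(Y-X\beta)}{n},\qquad \lambda=4\sqrt{\frac{\log(dT)}n},\qquad r=\Big\lceil\frac{\log(2\zeta K)}{\kappa}\Big\rceil .$$

**The sparse estimator.** For each $s\in\{1,2,4,\dots\}$ with $900\,rs\lambda\le\kappa$, do the following.

1. Find $w\in[0,1]^d$ and a symmetric matrix $G$ such that
$$\sum_j(1-w_j)\le64rs,\qquad |G_{jk}|\le\frac{\sqrt{w_jw_k}}{16s},\qquad A\succeq\frac\kappa8\big(\mathrm{diag}(w)-G\big).\tag{2}$$
The middle constraints are second-order cone constraints, so (2) is a semidefinite program. Let $D=\mathrm{diag}(\sqrt{w_j})$ and $J=\{j:w_j<1/2\}$.

2. Let $\hat\beta$ minimize $\|D\beta\|_1$ subject to
$$\|\beta\|_1\le1,\qquad\|g(\beta)\|_\infty\le\lambda,\qquad\|g(\beta)_J\|_{(A_{JJ}+I/n)^{-1}}\le\lambda\sqrt{|J|}.\tag{3}$$

3. Let $E_J\subset\mathbb R^J\subset\mathbb R^d$ be spanned by eigenvectors for the $\min(r,|J|)$ smallest eigenvalues of $A_{JJ}$. Put $F^{(s)}=\mathrm{span}(\hat\beta)+E_J$. If either program is infeasible, put $F^{(s)}=\{0\}$.

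The output is $F=\sum_sF^{(s)}$. Let $\sigma_s$ be the $\ell_1$-norm of $\beta_*$ after its $s$ largest entries in absolute value are removed. The rate of this estimator is
$$\varepsilon_n^2=\min_{s\ge1}\Big\{\frac{s\log d}{n}+\frac{\sigma_s^2}{s}\Big\}.\tag{4}$$
For $s_0$-sparse $\beta_*$ we have $\varepsilon_n^2\le s_0\log d/n$.

**The general estimator.** Fix a probability mass function $\pi$ on a countable subset of the unit $\ell_1$-ball. For each $H\in\{1,2,4,\dots\}$ with $H\le n$, let $\mathcal Q_H=\{\theta:\pi(\theta)\ge e^{-H}\}$ and
$$\mathcal C_H=\Big\{\theta\in\mathcal Q_H:\ \|Y-X\theta\|_2^2\le\min_{\theta'\in\mathcal Q_H}\|Y-X\theta'\|_2^2+70\,\iota H\Big\}.$$
Let $F^{(H)}$ minimize $\max_{\theta\in\mathcal C_H}\mathrm{dist}(\theta,F')$ over subspaces $F'$ of dimension at most $r+1$, skipping any $H$ with $\mathcal Q_H$ empty. The output is $F=\sum_HF^{(H)}$.

This estimator is not computationally efficient. Its rate is the index of resolvability of Barron and Cover (1991):
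$$\varepsilon_n^2=\inf_\theta\Big\{\|\theta-\beta_*\|_2^2+\frac{1+\log(1/\pi(\theta))}{n}\Big\}.\tag{5}$$

For both estimators, $n\varepsilon_n^2$ is nondecreasing and at least 1, and
$$\dim F\le m:=(r+1)\lceil1+\log_2T\rceil\lesssim1 .$$

### 3.2 Confidence Subspace Based Algorithm

We also need to estimate $P_F\beta_*$. Least squares on $F$ can amplify the error $\mathrm{dist}(\beta_*,F)$ by a factor of order $\zeta K$, which would multiply the two costs that we want to add. We use signed sums instead.

**Sign balancing.** Consider $n$ rounds, relabeled $1,\dots,n$, and an orthonormal basis $U$ of $F$ fixed beforehand. Let
$$\Phi(S)=\lambda^{-1}\log\sum_{j=1}^d2\cosh(\lambda S_j).$$
For each column $u$ of $U$ and each $b\in\{1,2,4,\dots\}$ with $b\le T$, start from $S_0=0$ and compute
$$v_t=\nabla\Phi(S_{t-1}),\qquad\xi_t=\mathrm{sign}\langle x_t,v_t\rangle,\qquad S_t=S_{t-1}+u/b-\xi_tx_t.\tag{6}$$
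These computations do not affect the arms pulled during the $n$ rounds.

Say that $b$ *passes* if $\|S_n\|_\infty\le4n\lambda$ for every column $u$. For the smallest $b$ that passes, output
$$\tilde\beta=\sum_u\Big(\frac bn\sum_{t=1}^n\xi^{(u,b)}_tY_t\Big)u,\qquad\rho=5\sqrt m\,b\lambda .$$
If no $b$ passes, output $\tilde\beta=0$ and $\rho=\infty$.

**Algorithm 1.** The inputs are $T,\kappa,\zeta$ and one of the two estimators. Put $\gamma=4\sqrt{m\iota}$, $F_0=\{0\}$, $\tilde\beta_0=0$ and $\rho_0=\infty$. Epoch $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$.

1. At the start of epoch $k$, take an orthonormal basis $U$ of $F_k$ and empty sets $\Psi_l$ for $1\le l\le\lceil\log_2T\rceil$. During the epoch, maintain
$$V_l=I+\sum_{t\in\Psi_l}U^Tx_tx_t^TU,\qquad\hat\theta_l=V_l^{-1}\sum_{t\in\Psi_l}U^Tx_tY_t.$$

2. In each round, put $z_a=U^TX_{a,t}$ and proceed as follows.
   - *Screening.* Keep the arms whose score $\langle X_{a,t},\tilde\beta_k\rangle$ is within $6\sqrt\iota\,\rho_k$ of the largest score.
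   - *Elimination.* Go through the levels $l=1,2,\dots$. If a remaining arm has $\|z_a\|_{V_l^{-1}}>2^{-l}$, pull it, add $t$ to $\Psi_l$ and end the round. Otherwise keep the arms whose score $\langle z_a,\hat\theta_l\rangle$ is within $2\gamma2^{-l}$ of the largest remaining score.
   - If all levels are completed, pull any remaining arm.

3. At the end of the epoch, compute $F_{k+1}$ from its data. Compute $(\tilde\beta_{k+1},\rho_{k+1})$ by sign balancing over the epoch with the basis $U$.

### 3.3 Regret Analysis of Proposed Algorithm

Let $\mathcal N_t$ be the set of arms whose mean reward is less than $\Delta_*$ below the best. Let $B\in[1,\infty]$ be the smallest number such that, for all rounds, histories and unit vectors $v$,
$$\mathbb E\Big[\min_{a\in\mathcal N_t}|\langle X_{a,t},v\rangle|\ \Big|\ \mathcal F_{t-1}\Big]\ge1/B .$$
The algorithm does not know $B$, and $B=\infty$ is allowed. Under Assumption 3, a union bound shows that this expectation is at least $\int_0^\infty(1-\zeta Kh)_+\,dh$. Hence $B\le2\zeta K$.

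**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Run Algorithm 1 with either estimator, and let $\varepsilon_n$ be its rate, (4) or (5). Then*
$$R_T\ \lesssim\ \max_{n\le T}\ n\Big(\min\{\varepsilon_n,1\}+\min\Big\{B\sqrt{\tfrac{\log d}{n}},\ n^{-\frac1{2+\alpha}}\Big\}\Big)^{1+\alpha}.\tag{7}$$
*In particular, for $\alpha\in[0,1]$,*
$$R_T\ \lesssim\ T\varepsilon_T^{1+\alpha}+\min\big\{(B^2\log d)^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2},\ T^{\frac1{2+\alpha}}\big\}.\tag{8}$$
*With the sparse estimator, the algorithm solves $O(\log^2T)$ convex programs of polynomial size. Its remaining work is polynomial in $K,d,T$ and $\log\zeta$.*

**Corollary 1.** *Take the setting of Theorem 1.*

*(a) Over $s_0$-sparse parameters, with $s_0,d,T$ in the range given there, the minimax regret is*
$$\Big(s_0\log d+\min\big\{\zeta^2K^2,\,T^{\frac\alpha{2+\alpha}}\big\}\Big)^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}.$$
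*Algorithm 1 with the sparse estimator attains it in polynomial time, for all $s_0$ and $\alpha\in[0,1]$ at once.*

*(b) If $\Theta$ is star-shaped about $0$, the minimax regret over $\mathcal P_\alpha(\Theta)$ is the right side of (1).*

*Both statements hold up to powers of $\iota$ and a factor $\log d$ multiplying $\zeta^2K^2$. Without Assumption 3, both hold with the minimum replaced by its second entry.*

Theorem 2 has three further consequences.

*Adaptation to the class.* Mixing priors $\pi_1,\pi_2,\dots$ with weights $1/(j(j+1))$ adds only $O(\log(j+1)/T)$ to $\varepsilon_T^2$ for the $j$th prior. One policy therefore serves a whole list of classes. The polynomial-time policy adapts to approximate sparsity: if $\sum_j|\beta_{*,j}|^q\le R$ with $0<q\le1$, then (4) gives $\varepsilon_T^2\le2R(\log d/T)^{1-q/2}+\log d/T$.

*Adaptation to a diverse optimal arm.* Suppose that the optimal feature $X_t^*$ satisfies
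$$\mathbb E\big[X_t^*X_t^{*T}\,1\{\mathrm{gap}_t\ge\Delta_*\}\mid\mathcal F_{t-1}\big]\succeq\phi_0^2I.$$
This is the condition of LYN with ordinary eigenvalues in place of sparse ones. For $W\ge0$ we have $\mathbb EW\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}$, so Assumption 2(a) gives $B=O(\iota/\phi_0^3)$. For constant $\phi_0$, the bound (8) becomes $(s_0\log d)^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}$, with no term polynomial in $K$.

*Large margins.* For $\alpha>1$ and $s_0$-sparse $\beta_*$, (7) gives
$$R_T\lesssim s_0\log d+\min\{(B^2\log d)^{1/\alpha},T^{1/(2+\alpha)}\}.$$
We do not claim that this is optimal. We have also not tried to minimize the power of $\iota$.

### 3.4 Comparisons with Existing Literature

#### 3.4.1 Problem Formulation

The known margin-dependent bounds that are logarithmic in $d$ need the pulled arms to be diverse in every sparse direction. This is obtained from arm optimality (Bastani and Bayati, 2020), from symmetry and balance of the joint law (Oh et al., 2021; Ariu et al., 2022), or from anti-concentration (LYN; Chakraborty et al., 2023). Lee et al. (2025) show that, in the single-parameter model, the earlier conditions imply a compatibility condition on the optimal arm, and that this condition suffices. Assumption 2 is not comparable with it. It allows a singular covariance for the optimal arm and rounds that are not identically distributed, but it asks more of each marginal law.

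Kannan et al. (2018) and Sivakumar et al. (2020) allow adversarial features with Gaussian perturbations that are independent across arms, and show that greedy policies work. Our bounded-density adversary comes from smoothed online learning (Haghtalab et al., 2021). In that literature, the oracle-efficient methods of Block et al. (2022) pay polynomially in $\zeta$. Block and Simchowitz (2022) obtain $\log\zeta$ efficiently for linear classification, with bounds polynomial in $d$.

#### 3.4.2 Regret Bound Analysis

The bound of LYN has leading factor $s_0^{1+\alpha}$ and a burn-in term proportional to $s_0^2K^2$, and their algorithm needs $s_0$ and $\phi_0$. Under diversity conditions, nearly optimal dependence on $s_0$ is known without a margin (Ren and Zhou, 2024) and for $\alpha=1$ (Liu and Song, 2025, with one parameter per arm). Where these results apply, they have fewer logarithmic factors than ours.

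Without diversity, explore-then-commit gives $T^{2/3}$ (Hao et al., 2020; Li, Barik and Honorio, 2022). Inefficient methods give $\sqrt{s_0KT}$ (Foster and Rakhlin, 2020) or $\sqrt{s_0dT}$ (Abbasi-Yadkori et al., 2012), up to logarithms. For general linear bandits, adapting to an unknown model size has a polynomial cost (Zhu and Nowak, 2022). Theorem 2 shows that under Assumption 2 this cost is at most polylogarithmic.

Several of our tools have clear precedents.

- The elimination step is SupLinUCB (Auer, 2002; Chu et al., 2011). Its tolerance of unknown misspecification is due to Takemura et al. (2021) and Zhang et al. (2023), whose argument we repeat for completeness. Chen et al. (2022) combine it with best subset selection in epochs, for small action sets.
- Rescaling coordinates to repair a few small eigenvalues is due to Kelner et al. (2024). For i.i.d. Gaussian designs with outlying eigenvalues they obtain squared error of order $s_0^4\log d/n$. We need linear dependence on $s_0$, adaptive data and a subspace as output.
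- Program (2) builds on the relaxation of d'Aspremont et al. (2007), and (3) is a variant of the Dantzig selector (Candès and Tao, 2007).
- Rule (6) is Blackwell's (1956) approachability strategy with Spencer's (1977) potential. Using online weights to debias adaptive data goes back to Deshpande et al. (2018).

### 3.5 Proof Sketch for the Main Results

#### 3.5.1 Proof Sketch for Theorem 1

For the first term, we make all arms equally informative, which reduces the problem to regression. A random offset between the two best arms enforces the margin condition and converts estimation error into regret.

For the second term, a uniformly chosen arm is usually the best, and its second coordinate is confined to an interval of length about $1/(\zeta K)$. Each arm plays this role with probability $1/K$, so its marginal density stays of order $\zeta$. On rare rounds a close rival appears, and the comparison depends on the second coefficient. The learner can find this coefficient either slowly at no cost, or by paying to pull the rival.

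#### 3.5.2 Proof Sketch for Theorem 2

For a fixed block of $n$ rounds, let $\Sigma=n^{-1}\sum_t\mathbb E[x_tx_t^T\mid\mathcal F_{t-1}]$. The following statements hold for every policy under Assumptions 1(a) and 2. First, few directions collapse.

**Lemma 1.** *Almost surely there is a subspace $E$ with $\dim E\le r$ and $\frac\kappa2(I-P_E)\preceq\Sigma\preceq2\iota I$.*

We know $\Sigma$ only up to entrywise error $\lambda$. Since the estimation error along $E$ can be of constant order, a direct perturbation argument would give squared error $\lambda$, whereas we need $s\lambda^2$. The weights in (2) avoid this loss. We prove that they exist by duality.

**Proposition 1.** *If $\|A-\Sigma\|_\infty\le\lambda$ and $900\,rs\lambda\le\kappa$, then (2) is feasible.*

**Proposition 2.** *For either estimator, $\mathrm{dist}(\beta_*,F)\lesssim\varepsilon_n$ with probability at least $1-4T^{-3}$.*

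Next, the signs in (6) steer $\frac bn\sum_t\xi_tx_t$ toward $u$. Each sign is chosen before the corresponding noise, so the resulting error does not involve the sparsity.

**Proposition 3.** *Outside an event of probability $\lesssim T^{-3}$, sign balancing satisfies the following.*

*(a) $\|\tilde\beta-P_F\beta_*\|_2\le\rho$.*

*(b) If $B\le T/2$ and at most $n\lambda$ of the $n$ rounds have $\Delta_t\ge\Delta_*$, then $\rho\le10\sqrt m\,B\lambda$.*

Within an epoch, the problem is now a bandit of dimension $m$ with misspecification about $\varepsilon_n$. Elimination limits the total cost of errors larger than $h$ to about $1/h$. The margin condition limits the cost of smaller errors to about $nh^{1+\alpha}$. Screening rules out errors much larger than $\varepsilon_n+B\lambda$. These bounds together give (7).

## Appendix A: Proof of Theorem 1

It suffices to prove the two terms separately. Rounds are i.i.d., the noise is $N(0,1)$, and the random variables introduced below are independent.

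### A.1 The estimation term

Let $\theta_0,\theta_1,\dots,\theta_M\in\Theta$ be the center and the points in the definition of $\delta_T(\Theta)$, for some admissible $\delta$. The diameter of $\Theta$ forces $\delta\le1/50$. Put $\beta^i=(1/2,0,\theta_i)$ and $p=\delta^\alpha$.

Draw $Z$, $Z'$ and $V$ uniformly from $[-1,1]^{d-2}$, $[-1,1]$ and $[-1/4,1/4]$. With probability $p$ the round is *close*, and $\xi$ is uniform on $[-12\delta,12\delta]$. Otherwise $\xi=1/4$. The arms are
$$X_1=(V+2\xi-4\langle Z,\theta_0\rangle,\,Z',\,Z),\qquad X_2=(V,Z',-Z),\qquad X_a=(V-\tfrac34,Z',-Z)\quad(a\ge3).$$
Each arm has density at most 4 relative to the uniform law on the cube, so $(\star)$ applies.

Under $\beta^i$, the mean of arm 1 minus that of arm 2 is $\xi+W_i$, where $W_i=2\langle Z,\theta_i-\theta_0\rangle$ and $|W_i|\le1/25$. The other arms lie $3/8$ below arm 2. Thus the gap is $|\xi+W_i|$, and for $h<1/8$,
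$$P(\mathrm{gap}\le h)\le\delta^\alpha\min\{1,h/(12\delta)\}\le h^\alpha .$$
Hence Assumption 1 holds.

Fix a decision rule for one round, and let $\mathrm{reg}_i$ be its expected regret under $\beta^i$. Take distinct $i,j\ge1$. When $\xi+W_i$ and $\xi+W_j$ have opposite signs, the two regrets of any arm sum to at least $\min\{|\xi+W_i|,|\xi+W_j|\}$. Integrating over $\xi$ in close rounds gives
$$\mathrm{reg}_i+\mathrm{reg}_j\ge\frac p{96\delta}\,\mathbb E\big[(W_i-W_j)^2\,1\{|W_i|,|W_j|\le12\delta\}\big].$$

Since $\mathbb EW_i^2\le16\delta^2/3$, the indicator vanishes with probability at most $2/27$. Also $\mathbb E(W_i-W_j)^4\le3(\mathbb E(W_i-W_j)^2)^2$. By Cauchy–Schwarz, the indicator removes at most half of $\mathbb E(W_i-W_j)^2$, which is at least $4\delta^2/3$. Therefore $\mathrm{reg}_i+\mathrm{reg}_j\ge p\delta/144$, and at most one index has $\mathrm{reg}_i<p\delta/288$.

Whichever arm is pulled, its means under $\beta^i$ and $\beta^0$ differ by $\pm\langle Z,\theta_i-\theta_0\rangle$. So the Kullback–Leibler divergence between the two histories is at most $2T\delta^2/3$. Let $i$ be uniform on $\{1,\dots,M\}$. By Fano's inequality, any estimate of $i$ from the history is wrong with probability at least $1/2$.

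The rule used in round $t$ is determined by the history. It therefore has $\mathrm{reg}_i\ge p\delta/288$ with probability at least $1/2$. Summing over rounds, the average regret is at least $T\delta^{1+\alpha}/576$.

For the sparse case, let $s=s_0-2$, and let $\Theta$ consist of the $s$-sparse vectors of $\ell_1$-norm at most $1/100$. By the sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10), there are at least $\exp(c_1s\log d)$ binary vectors of weight $s$ at mutual Hamming distance at least $s/2$. Multiply them by $2\delta/\sqrt s$, and take $\theta_0=0$ and $\delta^2=c_2s\log d/T$. For small $c_2$ and large $d$, these points lie in $\Theta$, because $T\ge s^2\log d$, and they show that $\delta_T(\Theta)\ge\delta$.

### A.2 The exploration term

Put
$$h_0=\frac{32}{\zeta K}\le\frac18,\qquad\delta=\frac1{200}\min\Big\{\frac{\zeta K}{\sqrt T},\,T^{-\frac1{2+\alpha}}\Big\}.$$
Draw $I$, $V$, $W$, $W'$ and $Z$ uniformly from $\{1,\dots,K\}$, $[3/4,1]$, $[-h_0,h_0]$, $[1/2,1]$ and $[-1,1]^{d-2}$.

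Arm $I$ is $(V,W,Z)$, and every other arm is $(V-1,W',Z)$, with one exception. With probability $\delta^\alpha$ the round is *close*, and the arm following $I$ in cyclic order is the *rival* $(V-2\delta,W',Z)$. Relative to the uniform law, each arm has density at most $8/(Kh_0)+32\le\zeta/2$. So $(\star)$ applies.

Let $\beta^0=(1/2,0,0)$ and $\beta^1=(1/2,8\delta,0)$. In a round that is not close, arm $I$ is best by at least $1/8$ under both parameters. In a close round, arm $I$ is best by $\delta$ under $\beta^0$, while the rival is best by $8\delta(W'-W)-\delta\ge\delta$ under $\beta^1$. Thus for $h<1/8$,
$$P(\mathrm{gap}\le h)\le\delta^\alpha1\{h\ge\delta\}\le h^\alpha,$$
and Assumption 1 holds for both.

Let $R^0$ and $R^1$ be the two regrets. We may assume $R^0\le T\delta^{1+\alpha}$, since otherwise we are done. Under $\beta^0$, the expected number of pulls of arms other than $I$ is at most $R^0/\delta$. Hence
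$$\mathrm{KL}(P_0\|P_1)\le32\delta^2\big(Th_0^2+R^0/\delta\big)\le\frac{32^3+32}{200^2}\le1 .$$
The current features are independent of the history. The Bretagnolle–Huber inequality therefore gives, for every $t$,
$$P_0(\hat a_t\ne I_t\mid\text{close})+P_1(\hat a_t=I_t\mid\text{close})\ge\frac1{2e}.$$
So $R^0+R^1\ge T\delta^{1+\alpha}/(2e)$, which is the second term of (1).

Without Assumption 3, take $h_0=0$ and $\delta=T^{-1/(2+\alpha)}/200$. The same calculation applies, and only Assumption 2 needs checking.

- For (a), $Z$ is sub-Gaussian with variance proxy $1/3$, and the first two coordinates contribute at most $\sqrt2$. The tail is therefore at most $2e^{-3(u-\sqrt2)_+^2/2}\le9e^{-u^2/2}$.
- For (b), the claim is trivial if $k=\dim E<4$. Otherwise $E\cap\{v_1=v_2=0\}$ has dimension $k'\ge k/2$. The volume bound of Section 2.1 then gives probability at most $(4\pi e\kappa)^{k'/2}\le e^{-\kappa k}$. ∎

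## Appendix B: Proof of Theorem 2

We use the following published inequality.

**Lemma 2** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let each vector $z_t$ be determined before $e_t$, and let $V_t=I+\sum_{i\le t}z_iz_i^T$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{i\le t}e_iz_i\Big\|_{V_t^{-1}}^2\le\log\det V_t+2\log(1/\delta).$$

### B.1 Proof of Lemma 1

Let $E'$ be a subspace of dimension at least $r$. By Assumption 2(b), with conditional probability at least $1-\zeta Ke^{-\kappa r}\ge1/2$, all arms satisfy $\|P_{E'}X_{a,t}\|_2^2>\kappa\dim E'$. Hence
$$\mathrm{tr}\big(P_{E'}\,\mathbb E[x_tx_t^T\mid\mathcal F_{t-1}]\big)\ge\tfrac\kappa2\dim E'$$
for all such $E'$ simultaneously. Averaging over $t$ gives the same bound for $\Sigma$.

Let $E$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues below $\kappa/2$. The bound forces $\dim E<r$, which proves the first inequality. For the second, if $v$ is a unit vector, then
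$$v^T\Sigma v\le\int_0^\infty\min\{1,\zeta Ke^{-u/2}\}\,du=2\log(\zeta K)+2\le2\iota.\qquad∎$$

### B.2 Proof of Proposition 1

Put $L=16s$ and $M=4rL$. If $M\ge d$, take $w=0$ and $G=0$. So assume $M<d$.

The pairs $(w,G)$ satisfying the first two constraints of (2) form a compact convex set. Apply the minimax theorem to this set and $\{Z\succeq0:\mathrm{tr}\,Z=1\}$. It then suffices to find, for each $Z\succeq0$, such a pair with
$$\langle A,Z\rangle\ge\tfrac\kappa8\langle\mathrm{diag}(w)-G,Z\rangle.\tag{9}$$

*Step 1: choosing the weights.* Let $N$ index the $M$ largest diagonal entries of $Z$. If the smallest of these is zero, then $Z$ is supported on $N\times N$, and $w=1_{N^c}$, $G=0$ works.

Otherwise, rescale $Z$ so that this entry equals 1. Put
$$w_j=1/Z_{jj}\ \ (j\in N),\qquad w_j=1\ \ (j\notin N),\qquad G_{jk}=\mathrm{sign}(Z_{jk})\sqrt{w_jw_k}/L .$$
Let $D=\mathrm{diag}(\sqrt{w_j})$, $W=DZD$ and $\tau=\mathrm{tr}\,W$. Then $\tau\ge M$ and $|W_{jk}|\le1$. The right side of (9) equals $\frac\kappa8(\tau-\|W\|_1/L)$. We may therefore assume $\|W\|_1\le L\tau$, and it remains to prove $\langle A,Z\rangle\ge\kappa\tau/8$.

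*Step 2: removing the collapsed directions.* Write $Z=RR^T$, and let $z_j$ be the rows of $R$. Let $P$ be the orthogonal projection onto $R^TE$, where $E$ is given by Lemma 1. Put
$$Z'=R(I-P)R^T,\qquad\tau'=\mathrm{tr}\,Z'.$$
Then $0\preceq Z'\preceq Z$ and $Z'P_E=0$.

The matrix $D(Z-Z')D$ has rank at most $r$ and lies between $0$ and $W$. Its trace is therefore at most
$$\sqrt r\,\|W\|_F\le\sqrt{r\|W\|_1}\le\sqrt{rL\tau}\le\tau/2 .$$
Consequently $\tau'\ge\mathrm{tr}(DZ'D)\ge\tau/2$.

*Step 3: bounding $\|Z'\|_1$.* Put $z_j'=(I-P)z_j$, so that $Z'_{jk}=\langle z_j',z_k'\rangle=\langle z_j',z_k\rangle$. By Cauchy–Schwarz, $\sum_{j\in N}\|z_j'\|_2\le\sqrt{M\tau'}$. Since $W=Z$ on $N^c\times N^c$, every unit vector $y$ satisfies
$$\sum_{k\notin N}|\langle z_k,y\rangle|\le\max_{\rm signs}\Big\|\sum_{k\notin N}\pm z_k\Big\|_2\le\sqrt{\|W\|_1}\le\sqrt{2L\tau'}.\tag{10}$$
We bound the blocks of $Z'$ in turn.

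- The $N\times N$ block has $\ell_1$-norm at most $M\tau'=4rL\tau'$.
- By (10), each off-diagonal block has $\ell_1$-norm at most $\sqrt{M\tau'}\sqrt{2L\tau'}\le3rL\tau'$.
- On $N^c\times N^c$, write $Z'_{jk}=Z_{jk}-\sum_i\langle z_j,y_i\rangle\langle z_k,y_i\rangle$, where the $y_i$ are an orthonormal basis of $R^TE$. By (10), this block has $\ell_1$-norm at most $2(1+r)L\tau'\le4rL\tau'$.

Thus $\|Z'\|_1\le14rL\tau'$, and $14rL\lambda=224\,rs\lambda\le\kappa/4$. Using $A\succeq0$ and Lemma 1,
$$\langle A,Z\rangle\ge\langle A,Z'\rangle\ge\langle\Sigma,Z'\rangle-\lambda\|Z'\|_1\ge\Big(\frac\kappa2-\frac\kappa4\Big)\tau'\ge\frac{\kappa\tau}8.\qquad∎$$

### B.3 Proof of Proposition 2

**The sparse estimator.** By the Azuma–Hoeffding inequality, each entry of $A-\Sigma$ and of $g(\beta_*)$ exceeds $\lambda$ in absolute value with probability at most $2(dT)^{-8}$.

For each nonempty index set $J$, apply Lemma 2 to the vectors $(x_t)_J$ with $\delta=(dT)^{-4|J|}$. Since $\det(I+nA_{JJ})\le(1+n)^{|J|}$, this gives the last constraint of (3) at $\beta_*$. By a union bound, with probability at least $1-4T^{-3}$, we have $\|A-\Sigma\|_\infty\le\lambda$ and $\beta_*$ satisfies (3) for every $J$. Work on this event.

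Fix a value of $s$ used by the estimator. By Proposition 1, (2) has a solution. It satisfies $|J|\le128rs$ and, for all $v$,
$$\|v\|_A^2\ge\frac\kappa8\Big(\|Dv\|_2^2-\frac{\|Dv\|_1^2}{16s}\Big).\tag{11}$$

Let $v=\hat\beta-\beta_*$, and let $S$ index the $s$ largest entries of $\beta_*$. From $\|D\hat\beta\|_1\le\|D\beta_*\|_1$ we get
$$\|Dv\|_1\le2\|(Dv)_S\|_1+2\sigma_s\le2\sqrt s\,\|Dv\|_2+2\sigma_s .$$
Substituting this in (11) gives $\|Dv\|_2^2\le16\|v\|_A^2/\kappa+\sigma_s^2/s$.

Put $z=\|v\|_A+\sigma_s/\sqrt s$. Since $w_j\ge1/2$ outside $J$,
$$\|v_{J^c}\|_2\lesssim z,\qquad\|v_{J^c}\|_1\lesssim\sqrt s\,z .$$
By Lemma 1 and $s\lambda\le1$,
$$\|v_{J^c}\|_A^2\le2\iota\|v_{J^c}\|_2^2+\lambda\|v_{J^c}\|_1^2\lesssim z^2.$$
The triangle inequality now gives $\|v_J\|_A\lesssim z$.

We have $Av=g(\beta_*)-g(\hat\beta)$, both points satisfy (3), and $\|v\|_2\le2$. Therefore
$$\|v\|_A^2\le2\lambda\|v_{J^c}\|_1+2\lambda\sqrt{|J|}\big(\|v_J\|_A+2/\sqrt n\big)\lesssim\lambda\sqrt s\,(z+\lambda).$$
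Solving for $z$ gives $z^2\lesssim s\lambda^2+\sigma_s^2/s$.

On unit vectors in $\mathbb R^J\cap E^\perp$, the quadratic form of $A$ is at least $\kappa/2-|J|\lambda\ge\kappa/4$. So $A_{JJ}$ has at most $r$ eigenvalues below $\kappa/4$, and $\mathrm{dist}(v_J,E_J)\le2\|v_J\|_A/\sqrt\kappa$. Hence
$$\mathrm{dist}(\beta_*,F^{(s)})^2\le\mathrm{dist}(v,E_J)^2\lesssim s\lambda^2+\sigma_s^2/s.\tag{12}$$

It remains to choose $s$. Note that $\lambda^2\lesssim\log d/n$. If the estimator uses no value of $s$, then $1\lesssim\lambda\lesssim\varepsilon_n$, and the claim follows from $\|\beta_*\|_2\le1$. Otherwise let $\bar s$ be the largest value used, and let $s_*$ attain (4).

- If $s_*\le\bar s$, apply (12) to the power of two in $[s_*,2s_*)$.
- If $s_*>\bar s$, apply (12) to $\bar s$. Maximality gives $1\lesssim\bar s\lambda$, so $\sigma_{\bar s}^2/\bar s\le1/\bar s\lesssim\bar s\lambda^2\le s_*\lambda^2$.

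In both cases $\mathrm{dist}(\beta_*,F)\lesssim\varepsilon_n$.

**The general estimator.** Let $H$ be the power of two in $[2n\varepsilon_n^2,4n\varepsilon_n^2)$. If $H>n$, then $\varepsilon_n>1/2$ and the claim is trivial. Otherwise some $\theta_0\in\mathcal Q_H$ has $\|\theta_0-\beta_*\|_2^2\le H/n$.

Put $u=H+3\log T\le4\iota H$, and let $\mathbf e$ be the noise vector. With probability at least $1-4T^{-3}$, every $v=\theta-\beta_*$ with $\theta\in\mathcal Q_H$ satisfies
$$2|\langle\mathbf e,Xv\rangle|\le\tfrac n2\|v\|_A^2+4u,\qquad\tfrac n2\|v\|_\Sigma^2-4u\le n\|v\|_A^2\le2n\|v\|_\Sigma^2+4u .$$
These follow from Markov's inequality and $|\mathcal Q_H|\le e^H$. For the first, $\exp(\pm\frac12\langle\mathbf e,Xv\rangle-\frac18\|Xv\|_2^2)$ has mean at most 1. For the others, apply the bounds $\mathbb Ee^{q}\le e^{2\mathbb Eq}$ and $\mathbb Ee^{-q}\le e^{-\mathbb Eq/2}$ conditionally to $q=\langle x_t,v\rangle^2/4\in[0,1]$.

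It follows that
$$\tfrac n4\|v\|_\Sigma^2-6u\ \le\ \|Y-X\theta\|_2^2-\|\mathbf e\|_2^2\ \le\ 3n\|v\|_\Sigma^2+10u .$$
By Lemma 1, the right side at $\theta_0$ is at most $6\iota H+10u$. Since $6\iota H+16u\le70\iota H$, we have $\theta_0\in\mathcal C_H$.

The same display shows that every $\theta\in\mathcal C_H$ has $\|\theta-\beta_*\|_\Sigma^2\lesssim H/n$. By Lemma 1, all of $\mathcal C_H$ lies within distance $\lesssim\varepsilon_n$ of $\mathrm{span}(\beta_*)+E$. The minimizing subspace $F^{(H)}$ does at least as well. So $\theta_0$, and hence $\beta_*$, is within distance $\lesssim\varepsilon_n$ of $F^{(H)}$. ∎

### B.4 Proof of Proposition 3

There are $\lesssim1$ pairs $(u,b)$, so it suffices to treat one pair and take a union bound.

(a) Each $\xi_t$ is determined before $e_t$. Hence $|\sum_t\xi_te_t|\le n\lambda$, except with probability $2(dT)^{-8}$. By (6),
$$\frac bn\sum_t\xi_tY_t-\langle u,\beta_*\rangle=-\frac bn\langle S_n,\beta_*\rangle+\frac bn\sum_t\xi_te_t .$$
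If $b$ passes, this is at most $5b\lambda$ in absolute value, because $\|\beta_*\|_1\le1$. Summing squares over the columns proves (a).

(b) Take the power of two $b\in[B,2B)$. The increments of $S_t$ have $\ell_\infty$-norm at most 2, and $\|v_t\|_1\le1$. Hoeffding's lemma, applied to the $2d$ exponential weights that define $\Phi$, gives
$$\Phi(S_t)\le\Phi(S_{t-1})+\langle v_t,u\rangle/b-|\langle x_t,v_t\rangle|+2\lambda .$$

Let $q_t=\min_{a\in\mathcal N_t}|\langle X_{a,t},v_t\rangle|\in[0,1]$. Then $|\langle x_t,v_t\rangle|\ge q_t-1\{\Delta_t\ge\Delta_*\}$. Since $v_t$ is $\mathcal F_{t-1}$-measurable,
$$\mathbb E[q_t\mid\mathcal F_{t-1}]\ge\|v_t\|_2/B\ge\langle v_t,u\rangle/b.$$
By Azuma–Hoeffding, $\sum_t(\langle v_t,u\rangle/b-q_t)\le n\lambda/2$, except with probability $(dT)^{-8}$. Finally, $\Phi(0)=\log(2d)/\lambda\le n\lambda/16$. Under the hypothesis of (b),
$$\|S_n\|_\infty\le\Phi(S_n)\le\big(\tfrac1{16}+\tfrac12+1+2\big)n\lambda\le4n\lambda .$$
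So this $b$ passes, and $\rho\le10\sqrt m\,B\lambda$. ∎

### B.5 Proof of Theorem 2

Let $\mathcal G$ be the event on which all of the following hold.

1. The conclusions of Propositions 2 and 3 hold for every completed epoch.
2. In every round $t$ of every epoch $k$, we have $\max_a|\langle X_{a,t},v\rangle|\le3\sqrt\iota\,\|v\|_2$ when $v$ is a column of $U$, or $\beta_*-P_{F_k}\beta_*$, or $\beta_*-\tilde\beta_k$.
3. For every epoch and level $l$, Lemma 2 holds with $\delta=T^{-3}$ for the vectors $U^Tx_t1\{t\in\Psi_l\}$.

The vectors in item 2 are $\mathcal F_{t-1}$-measurable. By Assumption 2(a), each of those bounds fails with probability at most $T^{-4}$. Thus $P(\mathcal G^c)\lesssim T^{-3}$. Since $\Delta_t\le2$, the event $\mathcal G^c$ and the first three epochs contribute $\lesssim1$ to the regret.

Fix an epoch $k\ge3$, put $n=2^k\le T$, and work on $\mathcal G$.

*Step 1: accuracy of the scores.* Put
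$$\omega=3\sqrt\iota\,\mathrm{dist}(\beta_*,F_k),\qquad\omega'=3\sqrt\iota\,\mathrm{dist}(\beta_*,F_{k-1}).$$
By Proposition 3(a) and item 2, the screening scores are within $3\sqrt\iota\,\rho_k+\omega'$ of the mean rewards.

By item 2, $\log\det V_l\le m\log(1+9\iota T)\le3m\iota$. Each addition to $\Psi_l$ multiplies $\det V_l$ by at least $1+4^{-l}$. Hence
$$|\Psi_l|\le6m\iota\,4^l.\tag{13}$$
Every mean reward is within $\omega$ of $\langle z_a,U^T\beta_*\rangle$. Bounding the ridge bias, the noise and this misspecification separately gives
$$\|\hat\theta_l-U^T\beta_*\|_{V_l}\le1+3\sqrt{m\iota}+\omega\sqrt{|\Psi_l|}.$$
So whenever level $l$ is completed, its scores for the remaining arms are within $\gamma2^{-l}+\gamma\omega$ of their mean rewards.

*Step 2: effect of discarding arms.* Suppose that scores are within $\tau+\nu$ of the means, and that we keep the arms whose score is within $2\tau$ of the largest. Then every kept arm is within $4\tau+2\nu$ of the best arm. Moreover, some kept arm is within $2\nu$ of the best arm: if the best arm is discarded, the top-scoring arm has this property.

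Apply this to the screening step and then to each level. By Proposition 2 and $\varepsilon_{n/8}\le3\varepsilon_n$, there is a deterministic $\eta\lesssim\varepsilon_n$ with
$$\eta\ge2\omega'+2\lceil\log_2T\rceil\gamma\omega+4\gamma/T,$$
and the same $\eta$ can be used for epoch $k-1$. We obtain
$$\Delta_t\le\eta+12\sqrt\iota\,\rho_k\quad\text{in every round},\tag{14}$$
$$\Delta_t\le\eta+4\gamma2^{-l}\quad\text{if round $t$ completes level $l$}.\tag{15}$$

Let $h\ge2\eta$, and consider a round with $\Delta_t>h$. By (15) it cannot complete the last level, so it belongs to some $\Psi_l$. We claim that $\Delta_t\le16\gamma2^{-l}$. For $l\ge2$ this follows from (15) at level $l-1$ and $\eta<\Delta_t/2$. For $l=1$ it follows from $\Delta_t\le2$. With (13),
$$\sum_{t\in\text{epoch}}\Delta_t1\{\Delta_t>h\}\le\sum_{l:\,2^l<16\gamma/h}96\,m\iota\gamma\,2^l\lesssim\frac1h.\tag{16}$$

*Step 3: the bound without $B$.* If $0<\Delta_t\le h$, then $\mathrm{gap}_t\le h$. So for any deterministic $h$,
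$$\mathbb E\sum_{t\in\text{epoch}}\Delta_t1\{\Delta_t\le h\}\le nh^{1+\alpha}/\Delta_*^\alpha.\tag{17}$$
Take $h=2\eta+n^{-1/(2+\alpha)}$ in (16) and (17). The expected regret of the epoch on $\mathcal G$ is then
$$\lesssim n\big(\varepsilon_n+n^{-1/(2+\alpha)}\big)^{1+\alpha}.\tag{18}$$

*Step 4: the bound with $B$.* We show that the same expected regret is also
$$\lesssim n\big(\varepsilon_n+B\sqrt{\log d/n}\big)^{1+\alpha}.\tag{19}$$
If $B>T/2$ or $\eta>\Delta_*/4$, this follows from the trivial bound $2n$.

Otherwise apply (16) to epoch $k-1$ with $h=\Delta_*/2$. That epoch has at most $n_0$ rounds with $\Delta_t\ge\Delta_*$, for a deterministic $n_0\lesssim1$. If $\sqrt n<n_0$, then $1\lesssim n^{-1/2}\le\varepsilon_n$, and (19) is again trivial.

If $\sqrt n\ge n_0$, Proposition 3(b) applies to epoch $k-1$ and gives $\rho_k\lesssim B\sqrt{\log d/n}$. By (14), every $\Delta_t$ in epoch $k$ is then at most a deterministic $h\lesssim\varepsilon_n+B\sqrt{\log d/n}$. Now (17) gives (19).

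Taking the smallest of (18), (19) and $2n$, and summing over the $O(\log T)$ epochs, proves (7). For $\alpha\le1$, the quantities $n\varepsilon_n^{1+\alpha}$, $n^{(1-\alpha)/2}$ and $n^{1/(2+\alpha)}$ are nondecreasing in $n$, which gives (8). The computational claim follows from the description of the algorithm, since each epoch uses $O(\log T)$ values of $s$. ∎

### B.6 Proof of Corollary 1

The lower bounds are Theorem 1. For the upper bounds we use (8), with $B\le2\zeta K$ under Assumption 3. Part (a) follows from $\varepsilon_T^2\le s_0\log d/T$.

For (b), put $\delta=2\delta_T(\Theta)+T^{-1/2}$ and let $\delta'\ge\delta$. Consider a $\delta'$-separated subset of $\Theta$ inside a ball of radius $2\delta'$ centered in $\Theta$. Multiplying the subset and the center by $\delta/\delta'$ keeps them in $\Theta$. Since $\delta>\delta_T(\Theta)$, the subset has log-cardinality less than $2T\delta^2+2$.

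A maximal such subset is a $\delta'$-net of the part of $\Theta$ in that ball. Halving the radius $O(\log T)$ times therefore gives a $\delta$-net of $\Theta$ with log-cardinality $\lesssim T\delta^2$.

Let $\pi$ be uniform on the product of $\{1/2\}$, a $T^{-1/2}$-grid of $[0,1/4]$ and this net. Then (5) gives $\varepsilon_T\lesssim\delta_T(\Theta)+T^{-1/2}$. The term $T^{-1/2}$ is absorbed by the minimum in (8). ∎

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.

Ariu, K., Abe, K. and Proutière, A. (2022). Thresholded Lasso bandit. *ICML*.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

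Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. *Operations Research* 68.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.

Block, A., Dagan, Y., Golowich, N. and Rakhlin, A. (2022). Smoothed online learning is as easy as statistical learning. *COLT*.

Block, A. and Simchowitz, M. (2022). Efficient and near-optimal smoothed online learning for generalized linear functions. *NeurIPS*.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Chakraborty, S., Roy, S. and Tewari, A. (2023). Thompson sampling for high-dimensional sparse linear contextual bandits. *ICML*.

Chen, Y., Wang, Y., Fang, E. X., Wang, Z. and Li, R. (2022). Nearly dimension-independent sparse linear bandit over small action spaces via best subset selection. *JASA*.

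Chu, W., Li, L., Reyzin, L. and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.

d'Aspremont, A., El Ghaoui, L., Jordan, M. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Review* 49.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Foster, D. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.

Haghtalab, N., Roughgarden, T. and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *FOCS*.

Hao, B., Lattimore, T. and Wang, M. (2020). High-dimensional sparse linear bandits. *NeurIPS*.

Kannan, S., Morgenstern, J., Roth, A., Waggoner, B. and Wu, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

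Lee, H., Hwang, T. and Oh, M. (2025). Lasso bandit with compatibility condition on optimal arm. *ICLR*.

Li, K., Yang, Y. and Narisetty, N. N. (2021). Regret lower bound and optimal algorithm for high-dimensional contextual linear bandit. arXiv:2109.11612.

Li, W., Barik, A. and Honorio, J. (2022). A simple unified framework for high dimensional bandit problems. *ICML*.

Liu, J. and Song, Y. (2025). Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400.

Livshyts, G., Paouris, G. and Pivovarov, P. (2016). On sharp bounds for marginal densities of product measures. *Israel J. Math.* 216.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Oh, M., Iyengar, G. and Zeevi, A. (2021). Sparsity-agnostic Lasso bandit. *ICML*.

Ren, Z. and Zhou, Z. (2024). Dynamic batch learning in high-dimensional sparse linear contextual bandits. *Management Science* 70.

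Sivakumar, V., Wu, Z. S. and Banerjee, A. (2020). Structured linear contextual bandits: a sharp and geometric smoothed analysis. *ICML*.

Spencer, J. (1977). Balancing games. *J. Combin. Theory Ser. B* 23.

Takemura, K., Ito, S., Hatano, D., Sumita, H., Fukunaga, T., Kakimura, N. and Kawarabayashi, K. (2021). A parameter-free algorithm for misspecified linear contextual bandits. *AISTATS*.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

Zhang, W., He, J., Fan, Z. and Gu, Q. (2023). On the interplay between misspecification and sub-optimality gap in linear contextual bandits. arXiv:2303.09390.

Zhu, Y. and Nowak, R. (2022). Pareto optimal model selection in linear bandits. *AISTATS*.
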